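# Choosing Matroid Bases with Maximum Weighted Average in Linearly Many Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a matroid on $n$ elements, each with a real value and a positive real weight, we seek a base maximizing the ratio of total value to total weight. Parametric search solves this problem with $O(n\log n)$ queries to the rank function, a logarithmic factor more than the greedy algorithm needs for a linear objective. We remove this factor for all matroids. Our algorithm is randomized and always correct, makes $O(n)$ rank queries in expectation, and otherwise takes polynomial time. The query bound is optimal. We also show that it does not extend to real-valued polymatroids, for which every always-correct algorithm needs $\Omega(n\log n)$ expected queries in the worst case.

# 1 Introduction

Eppstein and Hirschberg [8] asked which $k$ of $n$ scores a student should drop to maximize the weighted average of the rest. They found an $O(n)$ time algorithm, so maximizing this ratio is no harder than maximizing a sum. Their feasible sets are the bases of a uniform matroid. In other settings the chosen set must meet quotas, form a spanning tree, or span a vector space. The greedy algorithm still maximizes a sum under these constraints. Is the ratio still no harder?

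Formally, we are given a matroid of positive rank on a set $E$ of $n$ elements. Each element $e$ has a real *value* $v_e$ and a *weight* $w_e>0$. We want a base attaining

$$t^*=\max_B \frac{\sum_{e\in B}v_e}{\sum_{e\in B}w_e}. \tag{1}$$

The matroid is accessed by *rank queries*, each of which returns the rank $\rho(X)$ of a set $X\subseteq E$. We count these queries, and require the remaining work to be polynomial on a real RAM.

Ratio problems were studied for spanning trees by Chandrasekaran [1] and in general by Megiddo [14, 15], whose parametric search was refined by Cole [2]. For matroids this approach uses $O(\log n)$ runs of the greedy algorithm, or $O(n\log n)$ queries. We know of no better previous bound in terms of $n$. The general bound for the accelerated Newton method is $O(n\log n)$ greedy runs [4]. The logarithmic overhead has been removed for special classes, including uniform matroids [8] and spanning trees of planar graphs [9].

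Those algorithms repeatedly test a candidate average and then discard a constant fraction of the input. It is hard to see how to do this in a general matroid. As the candidate average varies, the greedy base can change $\Theta(n^{4/3})$ times [5, 7], so a typical element may enter and leave it many times. We instead avoid testing candidates on the whole matroid.

First, we write the function whose root we seek as a sum of decreasing terms, and let each term search for the root on its own. The searches are coordinated by a rule in the spirit of selection from sorted columns [10, 11].

Second, we show that a term need not be evaluated exactly. It suffices to find a number between its values at two times. Cole et al. [3] used approximate tests for a similar purpose in slope selection.

Third, we show that if such a number is expensive to find, and the root lies between the two times, then the term splits into many smaller ones. The split pays for the queries. Together these ideas give an always-correct algorithm with $O(n)$ expected rank queries.

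Finally, we show that $\Omega(n)$ queries are necessary for matroids, and that for polymatroids the logarithmic overhead is unavoidable.

Our upper bound concerns rank queries. It does not give a linear time algorithm for spanning trees, and we do not know whether it holds for the weaker independence oracle.

# 2 Parametric formulation

Let $f_e(t)=v_e-tw_e$, and think of $t$ as time. The function

$$F(t)=\max_B\sum_{e\in B}f_e(t)$$

is strictly decreasing, and its root is $t^*$. Once $t^*$ is known, one greedy run at that time finds an optimal base. We know initially that $t^*\in[a_0,b_0]$, where $a_0$ and $b_0$ are the smallest and largest of the ratios $v_e/w_e$. A *crossing time* of a set of elements is a time at which two distinct functions $f_e$ of that set agree.

Let $\varphi$ be a function on the subsets of some $S\subseteq E$, with $\varphi(\emptyset)=0$. List $S$ as $e_1,e_2,\ldots$ in nonincreasing order of $f_e(t)$, put $P_i=\{e_1,\ldots,e_i\}$, and define

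$$G_\varphi(t)=\sum_i f_{e_i}(t)\bigl(\varphi(P_i)-\varphi(P_{i-1})\bigr). \tag{2}$$

This is the Lovász extension [13] of $\varphi$, evaluated at $f(t)$. It is linear in $\varphi$ and does not depend on how ties are broken. Correctness of the greedy algorithm [6] says that $F=G_\rho$.

**Lemma 1.** *If $\varphi$ is monotone and integer valued, then $G_\varphi=\sum_{k=1}^{\varphi(S)}z_{\varphi,k}$, where*

$$z_{\varphi,k}(t)=\max_{X:\,\varphi(X)\ge k}\ \min_{e\in X}f_e(t). \tag{3}$$

**Proof:** The maximum is attained by the shortest prefix $P_i$ with $\varphi(P_i)\ge k$. Each $P_i$ plays this role for exactly $\varphi(P_i)-\varphi(P_{i-1})$ values of $k$. □

We call $z_{\varphi,k}$ a *curve* of $\varphi$. It is continuous, strictly decreasing, and linear between consecutive crossing times.

# 3 Searching with bids

Our algorithm maintains a collection of *terms*, of two kinds:

- A *matroid term* is the function $G_\varphi$ for the rank function $\varphi$ of a matroid of positive rank.
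- A *curve term* is a single curve $z_{\varphi,k}$.

In both cases $\varphi$ will be computable with at most two queries to the original matroid. We also maintain a nonincreasing linear function $L$, with the invariant

$$L(t^*)+\sum_{\text{terms }G}G(t^*)=0. \tag{4}$$

Initially $L=0$ and the only term is $F$. We may replace a term by several terms having the same sum at $t^*$. We may also *retire* a term, by finding a strictly decreasing linear function that agrees with it at $t^*$ and adding that function to $L$. When no terms remain, $t^*$ is the root of $L$.

A *bid* for a term $G$ is a triple $(\alpha,\beta,g)$ with

$$\alpha\le\beta,\qquad G(\beta)\le g\le G(\alpha).$$

A *reply* to the bid is a true statement, either "$t^*\ge\alpha$" or "$t^*\le\beta$".

**Lemma 2.** *If there is at least one term, and every term has a bid, then we can reply to one of the bids without making any queries.*

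**Proof:** Let $\alpha$ be the smallest left endpoint of a bid, $\beta$ the largest right endpoint, and $g$ the sum of the bid values.

Suppose $g+L(\alpha)\ge0$. If $t^*<\alpha$, every term at $t^*$ would strictly exceed its bid value, making the left side of (4) positive. So $t^*\ge\alpha$.

Suppose instead that $g+L(\alpha)<0$. If $t^*>\beta$, the left side of (4) would be at most $g+L(\alpha)<0$. So $t^*\le\beta$. □

We run a separate procedure for each term. A procedure pauses when it places a bid, and when all are paused Lemma 2 lets one continue. The other bids remain valid at no cost. We may therefore analyze each procedure alone, provided we allow it to receive any true replies.

An *exact bid* at time $t$ is $(t,t,G(t))$. Its reply compares $t^*$ with $t$.

**Lemma 3.** *A curve term on $s$ elements can be retired with $O(\log^2(s+1))$ queries, and a matroid term with $O(s\log(s+1))$ queries.*

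**Proof:** Binary search among the crossing times, using exact bids, finds a subinterval of $[a_0,b_0]$ that contains $t^*$ and has no crossing time in its interior. One more evaluation, at its midpoint, identifies the linear function equal to the term there. Evaluating a curve takes a binary search among prefixes, and evaluating a matroid term takes $O(s)$ queries by (2). □

# 4 Windows and flux

In this section and the next we fix a matroid term $G$. We write $S$ for its ground set, $s=|S|$, and $\rho$ for its rank function.

For $\alpha\le\beta$, call $f_e(\alpha)$ the *start* of $e$ and $f_e(\beta)$ its *end*. A *window* $\omega$ consists of the interval $[\alpha,\beta]$ and a list of all $2s$ starts and ends in nonincreasing order. Ties may be broken in any way that puts the start of each element before its own end.

Number the elements $e_1,\ldots,e_s$ in the order of their starts, and let $\ell_i=f_{e_i}(\alpha)$ and $P_i=\{e_1,\ldots,e_i\}$. For $0\le i<s$, let $Q_i$ be the set of elements whose ends precede the start of $e_{i+1}$, and let $Q_s=S$. The sets $Q_i$ increase with $i$, and $Q_i\subseteq P_i$. For $i<s$ and every $t\in[\alpha,\beta]$,

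$$f_e(t)\ge\ell_{i+1}\ge f_{e'}(t)\qquad\text{for all }e\in Q_i,\ e'\notin P_i. \tag{5}$$

The *flux* at position $i$ is

$$D_i=\rho(P_i)-\rho(Q_i).$$

Informally, it counts the curves of $\rho$ that fall past height $\ell_{i+1}$ during the window. We have $D_0=D_s=0$. Since adding one element raises the rank by at most one,

$$0\le D_{i+1}\le D_i+1. \tag{6}$$

Where the flux is large, we can afford to skip elements. The *walk* of $\omega$ begins at position $s-1$, and steps from each position $p$ to

$$p'=p-1-\lfloor D_p/2\rfloor.$$

Because $D_p\le p$, the walk reaches $0$. It then steps to $-1$ and stops. Let $|\omega|$ be the number of nonnegative positions visited.

**Lemma 4.** *The walk of $\omega$, and a bid with endpoints $\alpha$ and $\beta$, can be computed with $O(|\omega|)$ queries.*

**Proof:** Each step takes $O(1)$ queries. Summing over the steps $p\to p'$, let

$$g=\sum \ell_{p+1}\bigl(\rho(P_{p+1})-\rho(P_{p'+1})\bigr).$$

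Each $k$ from $1$ to $\rho(S)$ satisfies $\rho(P_{p'+1})<k\le\rho(P_{p+1})$ for exactly one step. For that step, the set $P_{p+1}$ shows that $z_{\rho,k}(\alpha)\ge\ell_{p+1}$. Also

$$k>\rho(P_{p'+1})\ge\rho(P_p)-\lfloor D_p/2\rfloor\ge\rho(Q_p).$$

So every set of rank at least $k$ has an element outside $Q_p$, and the end of that element is at most $\ell_{p+1}$. Thus $z_{\rho,k}(\beta)\le\ell_{p+1}$. Summing over $k$ gives $G(\beta)\le g\le G(\alpha)$. □

We will need to predict the length of a walk without performing it. For this purpose define the *cost* of a window as

$$c(\omega)=\sum_{i=0}^{s-1}\frac1{1+D_i}.$$

**Lemma 5.** *$c(\omega)\le|\omega|\le15\,c(\omega)$.*

**Proof:** Let the visited positions be $p_0>\cdots>p_q=0$, with $p_{q+1}=-1$, and put $d_j=1+D_{p_j}$. Step $j$ covers the $\lceil d_j/2\rceil$ positions $i$ with $p_{j+1}<i\le p_j$. By (6), each has $1+D_i\ge\lceil d_j/2\rceil$. So each step contributes at most $1$ to the cost, proving the first inequality.

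For $j<q$, these positions also satisfy $1+D_i\le d_{j+1}+\lceil d_j/2\rceil$. Call such a step *good* if $d_{j+1}\le2d_j$, and *bad* otherwise. A good step contributes at least $1/5$ to the cost. For every $j<q$, (6) gives

$$d_{j+1}\ge\max\{1,\lfloor d_j/2\rfloor\}\ge d_j/3.$$

If there are $x$ good and $y$ bad steps, then $2^y3^{-x}\le d_q/d_0\le1$, so $y\le2x$. Hence $|\omega|\le1+3x$, while $c(\omega)\ge1+x/5$. □

# 5 Splitting a term

A long walk passes many positions of small flux. We now cut the matroid at such positions. The few curves that fall past a cut will become separate terms. Below, $s_0$ denotes a sufficiently large absolute constant.

**Lemma 6.** *Given the walk of $\omega$, we can choose a set of positions, called cuts, that includes $0$ and $s$ and has the following properties. If $i<j$ are consecutive cuts and $m=j-i$, then $D_i,D_j\le\sqrt m$, and the walk visits $O(\sqrt m)$ positions from $i$ to $j$.*

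**Proof:** Begin with the cuts $0$ and $s$. Consider the other visited positions in nondecreasing order of flux. Accept $p$ as a cut if its distance from every existing cut is at least $(1+D_p)^2$. Of two consecutive cuts, the one accepted later has at least as much flux as the other, and it passed the distance test. Since $D_0=D_s=0$, this gives the first property.

If a rejected position $p$ is at distance $x$ from the nearest cut, then $x<(1+D_p)^2$. The step from $p$ therefore has length more than $\sqrt x/2$. Between $i$ and $j$, the positions with $4^h\le x<4^{h+1}$ form at most two intervals of length $O(4^h)$, so the walk visits $O(2^h)$ of them. Summing over $h$ with $4^h\le m$ gives the second property. □

We call the set $P_j\setminus P_i$ between consecutive cuts a *part*. If the parts have sizes $m_1,m_2,\ldots$, the *gain* of the partition is

$$\Gamma=\sum_l m_l^{3/4}-s^{3/4}.$$

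**Lemma 7.** *Suppose that $s\ge s_0$, that the interval of $\omega$ contains $t^*$, and that $|\omega|\ge s^{4/5}$. Then there are at least two parts, and $|\omega|=O(\Gamma)$. We can replace $G$ by at most one matroid term on each part, together with some curve terms. Making this replacement and retiring all the new curve terms takes $O(\Gamma)$ queries.*

**Proof:** By Lemma 6, $s^{4/5}\le|\omega|=O(\sum m_l^{1/2})$. For large $s_0$ this implies $\sum m_l^{3/4}\ge2s^{3/4}$. So there are at least two parts, $\sum m_l^{3/4}\le2\Gamma$, and $|\omega|=O(\Gamma)$.

For the part between cuts $i<j$, define

$$\varphi(X)=\rho(X\cup P_i)-\rho(P_i)-\rho(X\cup P_j)+\rho(P_j).$$

This is the local connectivity [16] between $X$ and the part, after $P_i$ is contracted. It is integer valued, vanishes on the empty set, and ignores the elements of $P_i$. It is monotone because, by submodularity, $\rho(X\cup P_j)-\rho(X\cup P_i)$ cannot increase as $X$ grows. Summing over the parts contained in $P_h$, for a cut $h$, gives

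$$\sum\varphi(X)=\rho(X)-\rho(X\cup P_h)+\rho(P_h). \tag{7}$$

For $h=s$ this equals $\rho(X)$. By Lemma 1, $G$ is the sum of all curves of all the functions $\varphi$.

Consider a curve $z_{\varphi,k}$ of the part between $i$ and $j$. Its *reach* is the first cut $h\ge j$ with $\varphi(Q_h)\ge k$, which exists because $Q_s=S$. During the window, (5) shows that $Q_h$ does at least as well in (3) as any set with an element outside $P_h$. Removing the elements of $P_i$ from a set does no harm either. So at time $t^*$ we may restrict the maximum in (3) to subsets of $P_h\setminus P_i$.

The curves of reach $j$ are those with $k\le\varphi(Q_j)$. After this restriction they sum to the term for the matroid on $P_j\setminus P_i$ with rank function

$$\min\{\varphi(Q_j),\ \rho(X\cup P_i)-\rho(P_i)\}.$$

This matroid is a truncation of a minor. We omit it if its rank is zero. Once the constants are stored, a query to it takes one query to $\rho$, and hence, by induction, one query to the original matroid.

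Each remaining curve becomes a curve term on $P_h\setminus P_i$, whose function $\varphi$ takes two queries to evaluate. Say that the curve *touches* the parts in this set. We find its reach with $O(1)$ queries per part touched. The function $x^{1/4}$ is subadditive and $\log^2(x+1)=O(x^{1/4})$. So by Lemma 3, we can pay for retiring the curve by charging $O(m^{1/4})$ to each part of size $m$ that it touches.

For any cut $h$, the number of curves that belong to parts in $P_h$ and have reach beyond $h$ is, by (7),

$$\sum\bigl(\varphi(S)-\varphi(Q_h)\bigr)=\rho(P_h)-\rho(Q_h)=D_h.$$

A curve term touching the part between $i$ and $j$ is counted here for $h=i$ or for $h=j$. So at most $D_i+D_j\le2\sqrt m$ of them touch that part. The total number of queries is $O(\sum m_l^{3/4})=O(\Gamma)$. □

# 6 Linearly many queries

It remains to find a window containing $t^*$ whose walk is long enough to pay for the search. We perform a binary search among the crossing times. To compare $t^*$ with a time $t$, we bid on windows on both sides of $t$, doubling their cost until a reply settles the comparison.

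Suppose we know $t^*\in[a,b]$, and let $a<t<b$. A *left window* has an interval $[\alpha,t]$ with $\alpha\ge a$, and a *right window* has an interval $[t,\beta]$ with $\beta\le b$. Such a window is *full* if $\alpha=a$ or $\beta=b$, respectively.

**Lemma 8.** *Let $s^{4/5}\le B\le s/2$. With $O(\sqrt s\log s)$ queries we can find a window on a given side of $t$ that, except with probability $O(e^{-s^{1/10}})$, has cost at least $B$, and either is full or has cost at most $3B+1$.*

**Proof:** Begin with a full window, and move its outer endpoint continuously to $t$. The sorted list needs to change at only $O(s^2)$ moments. At each one, pass from the old list to the new one by swapping adjacent entries that the two lists order differently. Such entries are tied, and are never the start and end of the same element, so every intermediate list is a window. When the endpoint reaches $t$, swap in the same way until each end immediately follows its own start.

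This gives a sequence of polynomially many windows, computed without queries. The last has zero flux everywhere and so has cost $s$. A swap changes at most one of the sets $P_i$ and $Q_i$, so consecutive costs differ by at most $1$.

To estimate a cost, average $s/(1+D_i)$ over $\lceil\sqrt s\rceil$ independent uniformly random positions $i\in\{0,\ldots,s-1\}$. Hoeffding's inequality [12] says that the mean of $N$ independent variables in $[0,1]$ differs from its expectation by more than $\delta$ with probability at most $2e^{-2N\delta^2}$. So the error of our estimate exceeds $s^{4/5}$ with probability at most $2e^{-2s^{1/10}}$.

If the first window has estimate at least $2B$, return it. Otherwise, using the known cost of the last window as its estimate, binary search for two consecutive windows with estimates below $2B$ and at least $2B$. Return the second. If all $O(\log s)$ estimates have error at most $s^{4/5}\le B$, the result has the required cost. □

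The procedure for a matroid term with $s\ge s_0$ elements is shown in Figure 1. Smaller matroid terms, and all curve terms, are retired by Lemma 3.

```
Reduce(G):
    [a, b] ← [a0, b0]
    C ← s^(4/5)
    while some crossing time lies strictly between a and b do
        t ← the median such time
        forget all recorded windows
        for B ← C, 2C, 4C, ... do
            if B > s/2 then
                place the exact bid at t and leave the loop on B
            for each side of t do
                find a window on that side by Lemma 8
                if it is not full then
                    place its bid from Lemma 4
                    if the reply compares t* with t then
                        leave the loop on B
                record the window
        if a window is recorded on the side found to contain t* then
            ω ← the last such window
            if |ω| ≥ s^(4/5) then split G by Lemma 7
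            else retire G by Lemma 3
            return
        replace a or b by t, according to the comparison
        C ← 2^(1/20) · C
    retire G by one greedy run at (a + b)/2
```

Figure 1. Procedure for a matroid term on $s$ elements.

**Theorem 1.** *In any matroid of positive rank on $n$ elements, with real values and positive real weights, a base of maximum weighted average can be found with $O(n)$ expected rank queries. The algorithm is always correct and takes polynomial time on a real RAM.*

**Proof:** A left window is recorded only when we know $t^*\ge\alpha$, and a right window only when we know $t^*\le\beta$. Thus a window used for splitting contains $t^*$, and (4) is maintained whatever the random choices.

The parts created by the splits form a tree with at most $n$ leaves, in which every internal node has at least two children. So there are fewer than $2n$ matroid terms. In Figure 1 the outer loop runs at most $2\log_2s$ times, and the loop on $B$ runs $O(\log s)$ times in each. The total time is therefore polynomial. The bound on the outer loop also shows that $C\le s^{9/10}\le s/2$ throughout.

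Call a run of Figure 1 *unlucky* if some use of Lemma 8 fails. Every use draws fresh random samples, so this has probability $O(e^{-s^{1/10}}\log^2s)$, regardless of the replies. Even an unlucky run makes only $O(s\log^2s)$ queries, including those for the curve terms it creates. Unlucky runs thus contribute $O(1)$ expected queries per matroid term, or $O(n)$ overall.

In any other run, an iteration with budget $B$ makes $O(B)$ queries, by Lemmas 4, 5 and 8. This includes the exact bid, which is used only when $B>s/2$. A completed iteration records a window on both sides. So the outer loop continues only if the comparison was settled in the first iteration, at cost $O(C)$. Both $C$ and $B$ increase geometrically. Hence the number of queries made before the term is split or retired is $O(B')$, where $B'$ is the last budget used.

If the outer loop runs to its end, then $B'\le s$, and the term is retired with $O(s)$ queries in total. The same bound holds for terms with $s<s_0$. These terms are leaves of the tree and have disjoint ground sets, so together they cost $O(n)$.

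Otherwise, the chosen window $\omega$ was recorded in the last iteration or the one before it. Therefore

$$|\omega|\ge c(\omega)\ge\max\{B'/2,\ s^{4/5}\},$$

and the term is split. By Lemma 7, the search, the split, and the new curve terms together cost $O(\Gamma)$ queries. All gains are nonnegative, and they telescope over the tree:

$$\sum_{\text{splits}}\Gamma=\sum_{\text{leaves}}m^{3/4}-n^{3/4}\le n,$$

where $m$ denotes the size of a leaf. A final greedy run at $t^*$ produces the base with $n$ more queries. □

# 7 Lower bounds and polymatroids

Theorem 1 is optimal, even when all weights are equal.

**Theorem 2.** *For $n$ divisible by four, every always-correct algorithm for (1) makes at least $n/4-1$ rank queries on some matroid with $n$ elements.*

**Proof:** Use unit weights and strictly decreasing values. Let $Z_j$ consist of the first $4j$ elements, for $0\le j\le n/4$. Call a set independent if it has at most $c_j=2j$ elements in each $Z_j$. This is a matroid with rank function $\min_j(c_j+|X\setminus Z_j|)$. For $0<i<n/4$, raising $c_i$ by one changes the unique optimal base. It changes the rank of $X$ only if $i$ is the unique minimizing index for $X$. So each of these alternatives must be ruled out by a different query. □

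A *polymatroid* is given by a monotone submodular real-valued function $\rho$ with $\rho(\emptyset)=0$. We assume $\rho(E)>0$. Its bases are the vectors $x\ge0$ satisfying $\sum_{e\in X}x_e\le\rho(X)$ for all $X$, with equality for $X=E$. The greedy algorithm still applies [6], and the maximum of $(v\cdot x)/(w\cdot x)$ is still the root $t^*$ of $G_\rho$. Binary search finds it with $O(n\log n)$ queries to $\rho$. Here, however, that bound cannot be improved.

**Theorem 3.** *Let $n\ge4$ be a power of two. Every always-correct randomized algorithm for the maximum weighted average of a polymatroid makes $\Omega(n\log n)$ expected queries on some instance with $n$ elements and positive weights.*

**Proof:** Let $m=n/2=2^d$ and $\epsilon=1/(6m^3n^2)$. We hide a path in a binary tree. Its *nodes* are the binary strings of length less than $d$, and its *leaves* are those of length $d$. For any such string $u$, let $t_u=\sum_{j\ge1}u_j\epsilon^j$.

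The elements are the members of $A=\{1,\ldots,m+1\}$ and the $m-1$ nodes, with

$$f_i(t)=i-t,\qquad f_u(t)=3m\Bigl(1-\frac{t-t_u}{\epsilon^{|u|+1}}\Bigr).$$

At the time $t_\lambda$ of a leaf $\lambda$, element $u$ is above all of $A$ if $\lambda$ extends $u0$, and below all of $A$ if $\lambda$ extends $u1$.

Let $K_u$ consist of $A$ and the proper prefixes of $u$. Put $M_u=2m\epsilon^{|u|+1}$ and $g(k)=k(2n-k)$, and define

$$\rho_0(X)=|X\cap A|+\sum_uM_u\,g(|X\cap K_u|),$$

where the sum is over nodes. Let $F_0=G_{\rho_0}$. We have $g\le n^2$, and all weights in $K_u$ are at most $3m\epsilon^{-|u|}$. So the slope of $F_0$ has magnitude at most $m+1+6m^3n^2\epsilon\le2m$. Consequently

$$0<\delta_u:=F_0(t_{u0})-F_0(t_{u1})\le M_u.$$

Subtract a common constant from all values so that $F_0(0)=0$. This changes neither the order of the elements nor the numbers $\delta_u$.

For each node choose $i_u\in\{1,\ldots,m\}$ and a bit $b_u$, uniformly and independently. Let $Z_u$ consist of the members of $A$ greater than $i_u$, and the nodes $x$ for which $x0$ is a prefix of $u$. Let $h_u(X)$ be $1$ if $X\cap K_u=Z_u$, and $0$ otherwise. Our instance is

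$$\rho=\rho_0+\sum_ub_u\delta_uh_u.$$

On $\{0,\ldots,n\}$, the first differences of $g$ are at least $1$ and its second differences equal $-2$. Those of $h_u$ have magnitude at most $1$. Since $\delta_u\le M_u$, the function $\rho$ is monotone and submodular.

By (2), $G_{h_u}(t)$ is the positive part of $\min_{e\in Z_u}f_e(t)-\max_{e\in K_u\setminus Z_u}f_e(t)$. At a leaf time $t_\lambda$ this equals $1$ if $u$ is a prefix of $\lambda$. Otherwise it equals $0$, because the longest common prefix of $u$ and $\lambda$ is on the wrong side of $A$. Let the *true path* start at the root and move from each node $u$ to $ub_u$, ending at a leaf $\lambda$. Summing over the nodes of this path,

$$G_\rho(t_\lambda)=F_0(t_\lambda)+\sum b_u\delta_u=F_0(0)=0.$$

Thus $t^*=t_\lambda$, and distinct true paths give distinct answers.

A query $X$ also defines a path, which moves from $u$ to $u0$ if $u\in X$ and to $u1$ otherwise. The query *visits* the nodes of this path, and *hits* $u$ if $h_u(X)=1$. It can hit only nodes that it visits, and it hits a given node for at most one value of $i_u$. The algorithm must hit every node $u$ of the true path. Otherwise, changing $b_u$ would change $t^*$ without changing any answer to a query.

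Fix the algorithm's random choices, and let $u$ be the node of the true path at a given depth. Condition on all hidden choices other than $i_u$ and $b_u$. Until $u$ is hit, the queries follow a sequence that depends on neither of these two. So the expected number of visits to $u$ before the first hit is at least $(m-1)/2$. These visits are independent of $b_u$, so each leaves the true path at $u$ with probability $1/2$.

A query leaves the true path at most once. Summing over the $d$ depths, the expected number of queries is at least $d(m-1)/4=\Omega(n\log n)$. Some fixed instance therefore attains this bound. □
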